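# The Limits of Confidence in Learning by Transduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how confident a transductive prediction of a binary label can be. The confidence must be valid for all distributions, and it must be high, with probability 1 − δ, for those realizable by a fixed class of classifiers of finite VC dimension. The results are asymptotic: first the size l of the training set tends to infinity, then δ tends to zero. Under exchangeability, the smallest attainable incertitude (one minus confidence) is s/l, where s is an integer defined combinatorially from the class. It equals ⌊n/2⌋ + 1 for hyperplanes in ℝⁿ and ⌊1/(4γ²)⌋ + 1 for margin γ in the unit ball of Hilbert space. If validity is required only for i.i.d. data, the constant becomes strictly smaller for every such class, by a factor of at most e. For hyperplanes and margins we find the i.i.d. constant exactly as well.

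## 1 THE PROBLEM

Let $z_i=(x_i,y_i)$, $i=1,\dots,l+1$, be independent examples from a distribution $P$ on $Z=X\times\{-1,1\}$, where $X$ is a standard Borel space. The label $y_{l+1}$ is hidden. Write $\bar z=(x,-y)$ for the example $z=(x,y)$ with its label flipped. The learner has to tell the true sequence from the *wrong picture* $(z_1,\dots,z_l,\bar z_{l+1})$.

Gammerman, Vovk and Vapnik [5] do this with a *measure of impossibility*, a function $p:Z^{l+1}\to[0,\infty]$ of expectation at most 1 (now usually called an e-variable). We call $p$ an *i.i.d. measure* if this bound holds under all distributions $P^{l+1}$, and an *exchangeable measure* if it holds under all exchangeable distributions. The picture with the larger value of $p$ is rejected, and the reciprocal of that value is the *incertitude* of the prediction.

For the measure built in [5], the incertitude of a correct prediction is the fraction of support vectors in the wrong picture. Two questions are raised there. The first is distortion (Subsection 8.2 of [5]): one wrong label may create many support vectors even when the true data need few. The second (Subsection 8.5) is whether i.i.d. measures can do better than exchangeable ones. We ask how small an incertitude *any* measure of either kind can guarantee on separable data.

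Let $H$ be a class of partial functions from $X$ to $\{-1,1\}$, not all of them empty. Partial functions are allowed, as in [1], in order to cover margins. A finite collection of examples is *realizable* if some $h\in H$ satisfies $h(x)=y$ for all of them. We assume that the realizable sequences of each length form a Borel set. A distribution is realizable if its finite samples are realizable almost surely.

For $\delta\in(0,1)$, let $\epsilon^{\rm ex}_l(\delta)$ be the infimum of the $\epsilon>0$ for which some exchangeable measure $p$ satisfies

$$P^{l+1}\{p(z_1,\dots,z_l,\bar z_{l+1})\ge 1/\epsilon\}\ge1-\delta\quad\text{for all realizable }P. \tag{1}$$

Define $\epsilon^{\rm iid}_l(\delta)\le\epsilon^{\rm ex}_l(\delta)$ in the same way with i.i.d. measures. By Markov's inequality, (1) gives a correct prediction of incertitude at most $\epsilon$ with probability at least $1-\delta-\epsilon$. Conversely, a measure whose incertitude is at most $\epsilon$ with probability $1-\delta$ satisfies (1) with $\delta+\epsilon$ in place of $\delta$. Realizability enters only through (1): the measure must be valid whether or not $H$ fits the data.

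The closest result known to us is due to Jiang [9], who finds the minimax risk of realizable learning with a reject option for every class of total classifiers. The upper and lower bounds there differ by an absolute constant factor, and errors are counted only under realizable distributions. Exactly optimal conformal predictors are known when efficiency is required at a single given distribution (see [12]).

On the second question, Nouretdinov, V'yugin and Gammerman [11] and Vovk [15] limit the possible gain. By [15], every i.i.d. measure $p$ has an exchangeable counterpart that is at least $\delta p/e$ in the wrong picture with probability $1-\delta$. In the other direction, Vovk [14] improves every non-trivial inductive conformal predictor under the i.i.d. assumption. These results do not identify the best incertitude in either model.

## 2 THE ATTAINABLE INCERTITUDE

We state the results here and prove them in Sections 3–7.

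Consider an array of examples with $k$ rows and $N$ columns; repeated examples are allowed. A *selection* is a set of cells, possibly empty, with at most one cell in each row. It is *admissible* if flipping the selected cells makes the whole array realizable. Define:

- $r=r(H)$, the supremum of the $k\ge0$ such that, for every $N$, some $k\times N$ array has all its selections admissible;
- $s=s(H)$, the supremum of the $k\ge1$ such that, for every $N$, some $k\times N$ array has all its selections of fewer than $k$ cells admissible.

Repeating one realizable example shows that $s\ge1$. Clearly $r\le s$, and deleting a row gives $s\le r+1$. If all selections are admissible, the objects in the first column are distinct and shattered, so $r$ is at most the VC dimension. Conversely, infinite VC dimension gives $r=\infty$. Thus $s$ is finite exactly when the VC dimension is.

**Theorem 1** *If $H$ has finite VC dimension, then for every $\delta\in(0,1)$*

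$$s\,(1-se^{s-1}\delta)\le\liminf_{l\to\infty}\,l\epsilon_l^{\rm ex}(\delta)\le\limsup_{l\to\infty}\,l\epsilon_l^{\rm ex}(\delta)\le s .$$

The measure attaining this bound has the same form as the one in [5]. The support vectors are replaced by a list of *suspects* that never has more than $s$ members, whatever the data. On realizable data, therefore, distortion can be avoided.

Call $H$ *$j$-neighbourly* if there are arbitrarily long sequences of examples that are realizable after any set of at most $j$ terms is flipped. Cutting such sequences into rows shows that then $r\ge j$ and $s\ge j+1$. Put

$$a_j=\max_{\lambda>0}\ \lambda e^{-\lambda}\sum_{i=0}^{j}\frac{\lambda^i}{i!}.$$

**Theorem 2** *If $H$ has finite VC dimension, then for every $\delta\in(0,1)$*

$$\frac se\,(1-s\delta)\le\liminf_{l\to\infty}\,l\epsilon_l^{\rm iid}(\delta)\le\limsup_{l\to\infty}\,l\epsilon_l^{\rm iid}(\delta)\le a_r<s .$$

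*If $H$ is also $r$-neighbourly, then $s=r+1$ and*

$$\liminf_{l\to\infty}\,l\epsilon_l^{\rm iid}(\delta)\ge\max\Bigl\{a_r(1-e^r\delta),\ \frac se(1-\delta)\Bigr\}.$$

*If $H$ has infinite VC dimension, then $l\epsilon^{\rm iid}_l(\delta)\to\infty$ for every $\delta\in(0,1)$.*

Two classes are of special interest for support vector machines. The *hyperplane class* consists of the functions $\operatorname{sign}(w\cdot x+b)$ on $\mathbb R^n$, undefined where $w\cdot x+b=0$. The *margin class*, for $\gamma>0$, consists of the same functions on the closed unit ball of $\ell^2$, with $\|w\|\le1$, undefined where $|w\cdot x+b|\le\gamma$. In both cases the realizable sequences form open sets.

**Theorem 3** *The hyperplane class has $r=\lfloor n/2\rfloor$, and the margin class has $r=\lfloor1/(4\gamma^2)\rfloor$. Both are $r$-neighbourly. Hence, as $l\to\infty$ and then $\delta\to0$, their optimal incertitude is asymptotic to $(r+1)/l$ under exchangeability and to $a_r/l$ under the i.i.d. model.*

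The constants $r+1$ are about a half and a quarter, respectively, of the quantities $n+1$ and $1/\gamma^2$ familiar from leave-one-out bounds for the optimal hyperplane [13].

Table 1: The limit of $l$ times the optimal incertitude for hyperplanes

| DIMENSION $n$ | 1 | 2, 3 | 4, 5 | 6, 7 |
|---|---|---|---|---|
| Exchangeability | 1 | 2 | 3 | 4 |
| I.i.d. | 0.368 | 0.840 | 1.371 | 1.942 |

**Remark 1** The numbers $a_j$, and their values in Table 1, come from Vovk [14], who obtains them for a binary nonconformity score fixed before calibration. What is new is that $a_r$ can be reached for every class of finite VC dimension and is optimal for the $r$-neighbourly ones.

**Remark 2** The arrays defining $r$ are products of the stars of [8] and give special cases of the panel systems of [9]. Those defining $s$ resemble blown-up versions of the hollow stars of [2].

The value of $s$ is not determined by $r$ and the VC dimension. Let $X$ consist of two copies of $\mathbb N$. The functions that are positive on at most two points have VC dimension 2, $r=2$ and $s=3$. The functions that are positive on at most one point of each copy have VC dimension 2 and $r=s=2$. Indeed, a $3\times3$ array witnessing $s=3$ would have distinct objects, hence at most two positive examples, hence a negative example in each row. Two of these three would lie in the same copy and could not both be flipped.

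## 3 LOWER BOUNDS

Suppose $p$ satisfies (1), and let $\psi$ be the indicator of $\{p\ge1/\epsilon\}$. We use only three properties of $\psi$:

- it takes values in $[0,1]$;
- its expectation is at most $\epsilon$ under every distribution of the model (exchangeable or i.i.d.);
- its expectation in the wrong picture is at least $1-\delta$ for every realizable $P$.

Take a $k\times N$ array, and let $U$ be the distribution of the example in a uniformly chosen cell. For a list of rows $\rho=(i_1,\dots,i_j)$, where $j<l$, and a row $i$, define a distribution $Q(\rho,i)$ on $Z^{l+1}$ as follows.

1. Choose cells $c_1,\dots,c_j$ independently and uniformly in rows $i_1,\dots,i_j$.
2. Draw the $l$ training examples independently from a mixture. It has $j$ small components of weight $1/l$, concentrated on the flipped examples of $c_1,\dots,c_j$, and one large component $U$.
3. Let the last example be the flipped example of an independent uniform cell of row $i$.

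Let $Q^*(\rho,i)$ be the result of conditioning on each small component being used exactly once. The probability of this condition is $b_j=\frac{l!}{(l-j)!}\,l^{-j}(1-j/l)^{l-j}$, which tends to $e^{-j}$ as $l\to\infty$.

**Lemma 1** *Suppose that flipping the set of cells $\{c_1,\dots,c_j\}$ always makes the array realizable. Then*

$$\mathbf E_{Q(\rho,i)}(1-\psi)\le k\Bigl(\frac{\delta}{1-j/l}+\frac{(l+1)j}{N}\Bigr),$$

*and the same bound divided by $b_j$ holds for $Q^*(\rho,i)$.*

**Proof** We may assume $N>j$. Fix $c_1,\dots,c_j$ and condition $U$ to avoid these cells. The mixture becomes a realizable distribution. Given that the test example comes from the large component, the expectation of $1-\psi$ in the wrong picture is therefore at most $\delta/(1-j/l)$. Restoring $U$ changes this expectation by at most $(l+1)j/N$. Conditioning the test cell to lie in row $i$ multiplies the bound by $k$. Averaging over $c_1,\dots,c_j$ proves the first claim, and the second follows because $1-\psi\ge0$. □

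In each application below we let $N\to\infty$ for fixed $l$ and $p$, and then let $l\to\infty$.

**The exchangeable bound.** Take an $s\times N$ array from the definition of $s$, and let $\rho_i$ list all rows except $i$. Flip one uniformly chosen example from each row, add $l+1-s$ independent examples from $U$, and put the result in random order. This distribution is exchangeable. For each $i$, with probability $1/(l+1)$ the flipped example of row $i$ comes last, and the conditional distribution is then $Q^*(\rho_i,i)$. By Lemma 1,

$$\epsilon\ge\frac{s}{l+1}\Bigl(1-\frac{s\delta}{(1-(s-1)/l)\,b_{s-1}}\Bigr).$$

This gives the lower bound in Theorem 1.

**The general i.i.d. bound.** In the same array choose a uniform cell $c_i$ in each row. Draw $l+1$ examples from the mixture that gives weight $1/(l+1)$ to the flipped example of each $c_i$ and the remaining weight to $U$. This is an average of i.i.d. distributions, so the expectation of $\psi$ is at most $\epsilon$.

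Consider the event that the $i$th small component is used for the last example and for no other. These $s$ events are disjoint, and each has probability

$$\frac1{l+1}\Bigl(\frac l{l+1}\Bigr)^l\ge\frac1{e(l+1)}.$$

Given the $i$th event, the distribution is exactly $Q(\rho_i,i)$. Lemma 1 gives the lower bound $(s/e)(1-s\delta)$.

**The neighbourly bounds.** Let $H$ be $j$-neighbourly, and regard a witnessing sequence as an array with $k=1$. Repeating the last argument with $j+1$ independent cells of this single row gives the lower bound $(j+1)(1-\delta)/e$. A class of infinite VC dimension is $j$-neighbourly for all $j$, so this also proves the last assertion of Theorem 2.

Finally, let $H$ be $r$-neighbourly. Draw the examples from $U$ and flip each independently with probability $\lambda/l$. These data are i.i.d. Given that the last example and exactly $j\le r$ training examples are flipped, the distribution is $Q^*(\rho,1)$, where $\rho$ lists the single row $j$ times. Therefore

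$$\epsilon\ge\frac\lambda l\sum_{j=0}^r\binom lj\Bigl(\frac\lambda l\Bigr)^j\Bigl(1-\frac\lambda l\Bigr)^{l-j}\Bigl(1-\frac{\delta}{(1-j/l)\,b_j}\Bigr).$$

Taking $\lambda$ to be the maximizer in the definition of $a_r$ gives the lower bound $a_r(1-e^r\delta)$.

## 4 GENERAL SCHEME

From now until Section 7 the VC dimension is finite. Both upper bounds rest on one construction, with the following parameters:

- in the exchangeable case, $k=s+1$ and $\mathcal F$ is the family of proper subsets of $\{1,\dots,k\}$;
- in the i.i.d. case, $k=r+1$ and $\mathcal F$ is the family of all subsets of $\{1,\dots,k\}$.

By the definitions of $s$ and $r$, we can fix $N\ge1$ such that

$$\text{every }k\times N\text{ array has an inadmissible selection whose set of rows is in }\mathcal F. \tag{2}$$

Put $M=(N+1)^k$. For a finite collection $W$ of examples, let $A(W)$ be the set of all $(u_1,\dots,u_k)\in Z^k$ such that $W\cup\{u_i:i\in I\}$ is realizable for every $I\in\mathcal F$. This set shrinks as $W$ grows.

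We first show that flipped random examples rarely form an element of $A(W)$. The convexity step in the proof is the one behind Erdős's theorem on complete partite hypergraphs [4].

**Lemma 2** *Let $q_m$ be the probability that $(\bar v_1,\dots,\bar v_k)\in A(W)$, where $v_1,\dots,v_k$ and the $m$ examples in $W$ are drawn independently from $P$. For every $P$ and every $m\ge1$,*

$$q_m\le(kNM/m)^{1/M}.$$

**Proof** Fix $j\ge0$. Draw a sample $W$ of size $j$ and a $k\times(N+1)$ array, all independently from $P$. There are $M$ selections $\tau$ with one cell in every row. Let $E_\tau$ be the event that the flipped examples of $\tau$ form an element of $A(W)$. Let $E'_\tau\subseteq E_\tau$ be the same event with $W$ enlarged by the $kN$ examples outside $\tau$. These events have probabilities $q_j$ and $q_{j+kN}$.

The events $E'_\tau$ cannot all occur. To see this, take a selection in the first $N$ columns whose set of rows is in $\mathcal F$, and complete it to some $\tau$ using the last column. If $E'_\tau$ occurs, the selection is admissible in the array formed by the first $N$ columns. By (2) this fails for at least one selection. Hence

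$$\Pr\Bigl(\bigcap_\tau E_\tau\Bigr)\le M(q_j-q_{j+kN}).$$

Given $W$ and all rows but the first, $\bigcap_\tau E_\tau$ is an intersection of $N+1$ independent events of equal probability, one for each cell of the first row. By Jensen's inequality, its probability is at least the $(N+1)$th power of the corresponding probability with the first row cut down to one cell. Treating the other rows in the same way gives $\Pr(\bigcap_\tau E_\tau)\ge q_j^M$.

So $q_j^M\le M(q_j-q_{j+kN})$. Summing over $j=0,\dots,m-1$, and using that $q_j$ is non-increasing, we get $mq_m^M\le MkN$. □

Now put

$$m=\lceil\sqrt l\,\rceil,\qquad \theta=l^{-1/(4M(k+1))},\qquad T=l+1-(k+1)m,$$

and let $l$ be so large that $\theta\le1/2$ and $T\ge2k$. Note that $T/l\to1$. Split a sequence in $Z^{l+1}$ into three parts. The first $m$ examples form $W$, and we write $A=A(W)$. The next $km$ examples are denoted $v_{t,i}$, where $t\le m$ and $i\le k$. The remaining $T$ examples, including the last one, are *active*.

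For $1\le j\le k$ define

$$\hat f(u_1,\dots,u_j)=\frac1m\,\#\{t:(u_1,\dots,u_j,\bar v_{t,j+1},\dots,\bar v_{t,k})\in A\}.$$

Call $(u_1,\dots,u_j)$ *thin* if $\hat f(u_1,\dots,u_j)\le\theta^{k+1-j}$. The set of thin sequences does not depend on the active examples. A thin sequence of length $k$ lies outside $A$, and so

$$\text{a realizable training set contains no thin sequence of length }k. \tag{3}$$

**Lemma 3** *Let $(u_1,\dots,u_J)$, where $0\le J<k$, be a sequence of active training examples chosen as a measurable function of the training set. Suppose that all its non-empty initial segments are thin. Then, with $P^{l+1}$-probability $1-O(\theta)$, the sequence $(u_1,\dots,u_j,\bar z_{l+1})$ is thin for every $j=0,\dots,J$. The implied constant depends only on $k$ and $N$.*

**Proof** For $0\le j\le k$, let $f(u_1,\dots,u_j)$ be the probability, given $W$, that appending $k-j$ fresh flipped examples from $P$ produces an element of $A$. Let $G$ be the event that $f(\emptyset)\le\theta^{k+1}$ and that $|\hat f-f|\le\theta^{k+1}$ on all sequences of length $1,\dots,k$ formed from the active training examples and $\bar z_{l+1}$.

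Given $W$ and the active examples, each of these values of $\hat f$ is an average of $m$ independent indicators with mean $f$. By the inequalities of Markov and Hoeffding,

$$\Pr(G^c)\le q_m\theta^{-k-1}+2k(l+1)^k\exp(-2m\theta^{2k+2}).$$

The first term is $O(l^{-1/(4M)})$ by Lemma 2. In the second, $m\theta^{2k+2}\ge l^{1/4}$ because $M\ge2$. Thus $\Pr(G^c)=O(\theta)$.

Suppose that $G$ occurs and $(u_1,\dots,u_j,\bar z_{l+1})$ is not thin for some $j\le J$. Then

$$f(u_1,\dots,u_j)\le2\theta^{k+1-j}\quad\text{and}\quad f(u_1,\dots,u_j,\bar z_{l+1})>\theta^{k-j}-\theta^{k+1}\ge\theta^{k-j}/2. \tag{4}$$

Given the training set, $f(u_1,\dots,u_j,\bar z_{l+1})$ has mean $f(u_1,\dots,u_j)$. By Markov's inequality, the probability that $j\le J$ and (4) holds is at most $4\theta$. Sum over $j<k$. □

**Remark 3** Predicting from the probability that random points are shattered, one level at a time, is an idea of Hanneke [7] and of Goel, Hanneke, Moran and Shetty [6]. The function $f$ plays a similar role here, with condition (2) in place of a bound on the VC dimension.

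## 5 EXCHANGEABLE IMPLEMENTATION

Let $k=s+1$, and fix a Borel linear order on $Z$. Build a sequence greedily, starting from the empty one. Given $u_1,\dots,u_j$, let $u_{j+1}$ be the least active example $u$ for which $(u_1,\dots,u_j,u)$ is thin. Stop when there is no such example or when the length reaches $k$.

- If the final length is less than $k$, the *suspects* are the terms of the sequence.
- If it is $k$, the sequence lies outside $A$. Take the first proper subset $I$ of $\{1,\dots,k\}$, in some fixed order, for which $W\cup\{u_i:i\in I\}$ is not realizable. The suspects are the $u_i$ with $i\in I$.

In both cases there are at most $s$ suspects. Define

$$p=\begin{cases}T/s&\text{if the last example is a suspect and occurs only once among the active examples,}\\0&\text{otherwise.}\end{cases}$$

Permuting the active examples does not change the suspects, and at most $s$ of the $T$ active positions hold a suspect that occurs only once. Hence $p$ is an exchangeable measure.

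Let $P$ be realizable, and consider the wrong picture. Almost surely the true sequence is realizable, so $\bar z_{l+1}$ does not occur in the training set. It remains to show that $\bar z_{l+1}$ is usually a suspect.

If the greedy sequence reaches length $k$, the suspects and $W$ are not jointly realizable. They cannot all be training examples, so $\bar z_{l+1}$ is a suspect.

Suppose the sequence stops earlier and does not contain $\bar z_{l+1}$. Then it coincides with the sequence $(u_1,\dots,u_J)$ that the same procedure builds from the active training examples alone. Since the procedure stopped, $(u_1,\dots,u_J,\bar z_{l+1})$ is not thin. By (3) and Lemma 3, this has probability $O(\theta)$.

Thus (1) holds with $\epsilon=s/T$ and $\delta=O(\theta)$. This completes the proof of Theorem 1.

## 6 I.I.D. IMPLEMENTATION

Let $k=r+1$. This time we read the active examples in the order in which they occur and *mark* some of them. Put $B_0=Z$. When $u_1,\dots,u_j$ have been marked and $j<k$, put

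$$B_{j+1}=\{u\in B_j:(u_1,\dots,u_j,u)\text{ is thin}\},$$

and let $u_{j+1}$ be the next example that falls in $B_{j+1}$. After $k$ marks nothing more is marked. Let $R$ be the event that the last example is marked.

If $P$ is realizable, (3) shows that fewer than $k$ training examples are marked. By Lemma 3, the wrong picture then belongs to $R$ with probability $1-O(\theta)$.

We need to bound the probability of $R$ under an arbitrary $P^{l+1}$. If the sets $B_j$ were all the same, this would be the binomial calculation of [14]. The next lemma shows that letting them shrink costs nothing.

**Lemma 4** *Let $1\ge\pi_1\ge\dots\ge\pi_k\ge0$. Let $G_1,\dots,G_k$ be independent geometric waiting times on $\{1,2,\dots\}$ with these success probabilities, where $G_i=\infty$ if $\pi_i=0$. For $T\ge k$,*

$$F:=\sum_{j=1}^k\Pr(G_1+\dots+G_j=T)\le\beta_T:=\max_{0\le\pi\le1}\pi\Pr\{\mathrm{Bin}(T-1,\pi)\le k-1\}.$$

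**Proof** If all $\pi_i$ equal $\pi$, then $F$ is the expression being maximized. Since $F$ is a polynomial, it is enough to show that, for each $\eta\in(0,1/2)$, a maximizer of $F$ subject to $1-\eta\ge\pi_1\ge\dots\ge\pi_k\ge\eta$ has equal coordinates. Suppose instead that $\pi_c>\pi_{c+1}$ at a maximizer.

Let $g_i$ be the mass function of $G_i$ on $\mathbb Z$, let $\mu_i=1/\pi_i$, and write $\Delta g(t)=g(t+1)-g(t)$. The generating function of $g_i$ is $\zeta/(\zeta+\mu_i(1-\zeta))$. From it we read off

$$\frac{\partial g_i}{\partial\mu_i}=-\Delta(g_i*g_i),\qquad g_{c+1}=g_c*\nu,\qquad \nu=\frac{\pi_{c+1}}{\pi_c}\mathbf 1_{\{0\}}+\Bigl(1-\frac{\pi_{c+1}}{\pi_c}\Bigr)g_{c+1}.$$

Note that $\nu(t)>0$ for all $t\ge0$. Put

$$h=(g_1*\dots*g_c)*g_c,\qquad w=\sum_{j=c+1}^k g_{c+1}*\dots*g_j,\qquad D=\Delta(h*w).$$

Then $\partial F/\partial\mu_c=-\Delta h(T)-D(T)$ and $\partial F/\partial\mu_{c+1}=-(\nu*D)(T)$. The constraints allow us to increase $\mu_c$ and to decrease $\mu_{c+1}$, so

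$$\Delta h(T)+D(T)\ge0,\qquad(\nu*D)(T)\le0. \tag{5}$$

For $t\ge1$, $w(t)$ is the probability of a success at trial $t$ in a process whose success probability starts at $\pi_{c+1}$ and moves along $\pi_{c+2},\dots,\pi_k,0$, one step after each success. Hence $w$ is non-increasing on $t\ge1$. The function $h$ is positive exactly on $t\ge c+1$, and it is log-concave, being a convolution of geometric distributions. So for each $i\ge1$ the ratio $h(t-i)/h(t)$ is non-decreasing on $t\ge c+1$. The identity

$$D(t)=w(1)h(t)-\sum_{i\ge1}\bigl(w(i)-w(i+1)\bigr)h(t-i)$$

now shows that $D(t)=0$ for $t\le c$, that $D(c+1)>0$, and that $D/h$ is non-increasing on $t\ge c+1$.

Since $T\ge c+1$, the second inequality in (5) forces $D(t)<0$ for some $t\le T$. Therefore $D(T)<0$. But $D=w*\Delta h$ with $w\ge0$, so $\Delta h(t)<0$ for some $t<T$. By log-concavity, $\Delta h(T)<0$. This contradicts the first inequality in (5). □

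Fix $P$ and the inactive examples, and extend the active examples to an infinite i.i.d. sequence. Given the history up to the $j$th mark, the wait for the next mark is geometric with parameter $P(B_{j+1})$, and it is independent of the example that is then marked. (If the parameter is 0, take all later parameters to be 0.) The set $B_{j+1}$ depends on the history only through $u_1,\dots,u_j$.

So, given the sequence of marked examples, the waiting times are independent and geometric, with parameters $P(B_1)\ge\dots\ge P(B_k)$. Lemma 4 gives $P^{l+1}(R)\le\beta_T$. Hence $p=\mathbf 1_R/\beta_T$ is an i.i.d. measure that satisfies (1) with $\epsilon=\beta_T$ and $\delta=O(\theta)$.

To find the limit of $T\beta_T$, put $\lambda=T\pi$. The Poisson approximation is uniform for bounded $\lambda$, and for $\lambda\ge1$

$$\lambda\Pr\{\mathrm{Bin}(T-1,\lambda/T)\le k-1\}\le k\lambda^ke^{-\lambda/2}.$$

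Therefore $T\beta_T\to a_{k-1}=a_r$.

Since $a_r\le a_s$, it remains to show that $a_s<s$. Write $\omega_i=e^{-\lambda}\lambda^i/i!$, so that $\lambda\sum_{i\le s}\omega_i=\sum_{i\le s+1}i\,\omega_i$. For every $\lambda>0$,

$$s-\sum_{i\le s+1}i\,\omega_i\ \ge\ \omega_{s-1}-\omega_{s+1}+s\,\omega_{s+2}\ \ge\ \omega_{s+1}\Bigl(\frac2{\lambda^2}-1+\frac\lambda3\Bigr)>0,$$

because $2/\lambda^2+\lambda/6+\lambda/6\ge3\cdot18^{-1/3}>1$. The maximum defining $a_s$ is attained, so $a_s<s$. This completes the proof of Theorem 2.

## 7 HYPERPLANES AND MARGINS

Theorem 3 follows from Theorems 1 and 2 and the next two lemmas. The first adapts two classical arguments, the neighbourliness of the moment curve and the Borsuk–Ulam proof of the van Kampen–Flores theorem (see [10]).

**Lemma 5** *The hyperplane class is $\lfloor n/2\rfloor$-neighbourly and has $r\le n/2$.*

**Proof** Give the label 1 to the points $(t,t^2,\dots,t^n)$, $t=1,\dots,N$. Let $S\subseteq\{1,\dots,N\}$ have at most $n/2$ elements. The polynomial $\prod_{a\in S}\bigl((t-a)^2-\tfrac14\bigr)$ has degree at most $n$. It is negative on $S$ and positive at all other integers. This proves the first claim.

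Suppose that $2k\ge n+1$ and that some $k\times3$ array $(x_{it},y_{it})$ has all its selections admissible. Put $\xi_{it}=y_{it}(x_{it},1)\in\mathbb R^{n+1}$. The solutions $\alpha$ of $\sum_{i,t}\alpha_{it}\xi_{it}=0$ form a space of dimension at least $3k-(n+1)\ge k$.

The median of $\alpha_{i1},\alpha_{i2},\alpha_{i3}$ is a continuous odd function of $\alpha$. By the Borsuk–Ulam theorem, every continuous odd map from $S^{k-1}$ to $\mathbb R^{k-1}$ has a zero. So there is a solution $\alpha\ne0$ whose first $k-1$ medians vanish. Changing its sign if necessary, we make the last median non-negative. Then each row has at most one negative coefficient, so the cells with $\alpha_{it}<0$ form a selection.

This selection is admissible, so some linear functional is negative on its vectors $\xi_{it}$ and positive on all the others. Applying it to $\sum\alpha_{it}\xi_{it}=0$ gives a contradiction. □

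**Lemma 6** *The margin class is $\lfloor1/(4\gamma^2)\rfloor$-neighbourly and has $r\le1/(4\gamma^2)$.*

**Proof** Give the label 1 to orthonormal vectors $e_1,\dots,e_N$, where $N>1/(4\gamma^2)$. This sequence is realizable with $w=0$ and large $b$. For a set $S$ of size $j$, where $1\le j\le1/(4\gamma^2)$, take the unit vector

$$w=\frac{(j/N)\sum_{t\le N}e_t-\sum_{t\in S}e_t}{\sqrt{j(1-j/N)}}.$$

The common value of $w\cdot e_t$ off $S$ exceeds its common value on $S$ by $1/\sqrt{j(1-j/N)}>2\gamma$. Taking $-b$ halfway between the two values proves the first claim.

Suppose that a $k\times2N$ array has all its selections admissible. In row $i$ keep $N$ cells with a common label $y_i$. Let their objects be $x_{i1},\dots,x_{iN}$, with mean $m_i$. For any choice $t_1,\dots,t_k$, admissibility gives a vector $w$ with $\|w\|\le1$ and $y_i\,w\cdot(x_{it}-x_{it_i})>2\gamma$ for all $i$ and all $t\ne t_i$. Averaging over $t$ and summing over $i$,

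$$\Bigl\|\sum_{i=1}^k y_i(m_i-x_{it_i})\Bigr\|\ge2k\gamma\Bigl(1-\frac1N\Bigr).$$

Choose the $t_i$ independently and uniformly. The $k$ summands are then independent, with mean zero and mean square norm at most 1. Hence $4k^2\gamma^2(1-1/N)^2\le k$. Let $N\to\infty$. □

## 8 DISCUSSION

### 8.1 CONTINUOUS DISTRIBUTIONS

The main part of [5] considers only continuous distributions, and its permutation measures are infinite on sequences with repeated examples. Theorem 3 remains true in that setting.

For the upper bounds, our i.i.d. measure needs no change. Our exchangeable measure becomes a permutation measure in the sense of [5] if we add one minus its average over permutations and set it to $\infty$ on sequences with repetitions. Neither step decreases it.

For the lower bounds, perturb every occurrence of an object independently. In Lemma 5 add a uniform point of a small ball, and in Lemma 6 multiply by a uniform number in $[1-\eta,1]$ for a small $\eta$. An array has finitely many realizable relabellings, each given by strict inequalities, so small perturbations preserve them all. The perturbed distributions are continuous, and repetitions have probability zero. Section 3 now applies, with $\psi$ equal to the probability that $p\ge1/\epsilon$ after the perturbation.

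In particular, no choice of the penalty constant in [5], and no function of the Lagrange multipliers proposed there, can beat the constants $r+1$ of Theorem 3.

### 8.2 CONFORMAL PREDICTORS

A set predictor with error probability at most $\epsilon$ gives a measure of impossibility, namely $1/\epsilon$ times the indicator of an error. The lower bounds therefore apply to significance levels as well as to incertitudes.

Our measures have the form $\mathbf 1_R/\epsilon$, so they also define set predictors, but they depend on the order of the training set. Averaging over that order preserves validity. By Markov's inequality, the average is at least $(1-\sqrt\delta)/\epsilon$ in the wrong picture with probability at least $1-\sqrt\delta$. In the exchangeable case, rejecting at this threshold gives a valid predictor that ignores the order of the training set. Such a predictor is matched by a conformal predictor (see [15]). So $s$ is also the exact constant for conformal prediction.

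### 8.3 OPEN QUESTIONS

For classes that are not $r$-neighbourly, Theorem 2 only places the i.i.d. constant between $s/e$ and $a_r$.

The exact constants appear in the limit $\delta\to0$. For fixed $\delta$ and the classes of Theorem 3, our bounds in both models lie between $(1-\delta)s/e$ and $s$, but we do not know the exact dependence on $\delta$.

Finally, for fixed $H$ our measures need $O(l^{3/2})$ tests of realizability and fail with probability $O(l^{-c})$, where $c>0$ depends on $H$. The exponent that we obtain is very small. It would be interesting to reach the same constants for hyperplanes and margins at realistic sample sizes.
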